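# Constant-factor estimation of the spectrum of symmetric diagonally dominant matrices in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real symmetric diagonally dominant matrix with nonnegative diagonal, and let $\mu>0$. We give a randomized algorithm that returns an integer between the number of eigenvalues of $A$ in $[0,\mu]$ and the number in $[0,C\mu]$, where $C$ is a large absolute constant. Its arithmetic cost is nearly linear in the size of the input and depends neither on $\mu$ nor on the count. No spectral gap is assumed. At an extra cost logarithmic in $\|A\|/\mu_0$, we obtain all eigenvalues above a cutoff $\mu_0$ within a factor $C$, each with its exact index. We also locate every gap with $\lambda_{k+1}>C^4\max\{\lambda_k,\mu_0\}$ and determine $k$ exactly. The results extend to matrices that are dominant after a given diagonal scaling, such as normalized graph Laplacians. The algorithm builds a control variate for Hutchinson's trace estimator, after which the variance depends only on the number of eigenvalues near $\mu$, up to logarithmic factors.

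**Keywords:** spectral gap, eigenvalue count, trace estimation, graph Laplacian.

## 1. Introduction

Let $A$ be an $n\times n$ real symmetric matrix with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Write $n_e(\mu)$ for the number of eigenvalues not exceeding $\mu$, and $P_\mu$ for the corresponding spectral projector. We study the problem of estimating $\lambda_k$ for a prescribed index $k$, which may be proportional to $n$. If $\lambda_{k+1}$ is much larger than $\lambda_k$, even a crude estimate requires counting the eigenvalues below the gap without error, since a count that is off by one puts $\lambda_k$ or $\lambda_{k+1}$ on the wrong side.

The index of a gap is often the quantity of interest. For a graph Laplacian it is the number of clusters proposed by the eigengap heuristic [17]. For a reversible Markov chain it is the number of slow modes. In electronic structure computations it identifies the gap that contains the Fermi level.

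An $LDL^T$ factorization of $A-\mu I$ gives the exact count, but it can suffer from heavy fill-in. Subspace methods store $k$ vectors of length $n$. A third option is to estimate $n_e(\mu)=\operatorname{tr}P_\mu$ by Hutchinson's method [9, 10]. One Gaussian sample has variance $2n_e(\mu)$, so an exact answer takes about $n_e(\mu)$ samples. All three approaches can take quadratic time or more on sparse matrices.

Benzi, Rinelli and Simunec [1] showed that the *location* of a gap is much cheaper to find: one random vector and one Lanczos run suffice. Their method gives only an estimate of the number of eigenvalues below the gap, and they identify this as its main tradeoff. It therefore does not settle the problem from which they start, which is to find $\mu$ with $n_e(\mu)=k$ for a given $k$.

We solve that problem in nearly linear time for diagonally dominant matrices and gaps of sufficiently large ratio. This follows from a result that needs no gap at all. For every $\mu>0$ we compute, with high probability, an integer $N$ such that

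$$n_e(\mu)\le N\le n_e(C\mu), \tag{1.1}$$

where $C$ is an absolute constant (Theorem 4.2). In particular, **all $n$ eigenvalues of the Laplacian of any unweighted graph can be computed within a constant factor in nearly linear time** (Corollary 4.3). No assumption is made on the degrees, the expansion or the cluster structure of the graph.

This is a complexity result in exact arithmetic. We have not optimized the constants, and our value of $C$ is far too large for practical use. Narrow interior gaps are not covered.

Section 2 introduces the ingredients of the algorithm, and Section 3 analyzes its three steps. Section 4 assembles them, proves the main results and compares them with the literature. Section 5 concludes.

## 2. Algorithm overview

Given a positive vector $d$, we call a symmetric matrix $A$ *$d$-dominant* if

$$a_{xx}d_x\ge\sum_{y\ne x}|a_{xy}|\,d_y\qquad\text{for all }x.$$

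We assume that $d$ is known and put $\chi=\max_x d_x/\min_x d_x$. Ordinary diagonal dominance is the case $d=\mathbf 1$. If $L$ is diagonally dominant and $M$ is positive diagonal, then $M^{-1/2}LM^{-1/2}$ is $d$-dominant with $d=M^{1/2}\mathbf 1$.

For $x\ne y$ let $w_{xy}=|a_{xy}|d_xd_y$, and choose $\kappa_{xy}\in\{\pm1\}$ with $a_{xy}=-\kappa_{xy}|a_{xy}|$. Let $w_x=a_{xx}d_x^2-\sum_{y\ne x}w_{xy}\ge0$. Writing $\circ$ for the entrywise product, we have for $u=d\circ f$

$$u^TAu=\mathcal E(f):=\sum_{x<y}w_{xy}(f_x-\kappa_{xy}f_y)^2+\sum_x w_xf_x^2. \tag{2.1}$$

Thus $A$ is positive semidefinite. We put $\|f\|_d=\|d\circ f\|$. Principal submatrices and block diagonal parts of $A$ are again dominant. We denote by $n_e(\lambda;Z)$ the counting function of the principal submatrix with index set $Z$.

We fix the constants

$$\eta=10^{-4},\quad \gamma=\eta^2/300,\quad \varepsilon=\gamma/50,\quad J=8/\varepsilon,\quad \omega=1/(20J),$$

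and the increasing thresholds

$$\tau_-=4\mu,\quad \tau=\tau_-/\eta,\quad \sigma=51\tau/\omega^2,\quad \sigma'=4\sigma/\varepsilon,\quad \tau_+=2\sigma'.$$

The constant in (1.1) is $C=4\tau_+/\mu<10^{49}$. The analysis depends on the number

$$\Delta=n_e(\tau_+)-n_e(\tau_-),$$

which the algorithm does not know. We assume that $n$ exceeds a suitable absolute constant, since smaller matrices can be factorized.

### 2.1. Resolvents and filters

We use the following result [21, 14]. A positive definite diagonally dominant system with $m$ nonzeros can be solved to relative error $\epsilon$ in the energy norm, with probability $1-n^{-c}$ for any fixed $c$, in $m\log^{O(1)}(n)\log(1/\epsilon)$ operations.

After scaling by $d$, this applies to $A+tI$ for $t>0$. Since $A+tI\succeq tI$, it gives the product of

$$K_t=t(A+tI)^{-1}$$

with a vector $u$, with Euclidean error at most $\epsilon\|u\|$. We call this a *solve*, and take $\epsilon=(n\chi)^{-c}$ for a large constant $c$.

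Let $p(z)=\sum_{j>q/2}\binom qj z^j(1-z)^{q-j}$, and define the filter

$$b_t(\lambda)=\begin{cases}1,&\lambda\le t,\\ p\big(2t/(\lambda+2t)\big),&t<\lambda<4t,\\ 0,&\lambda\ge4t.\end{cases}$$

Then $P_t\preceq b_t(A)\preceq P_{4t}$. Hoeffding's inequality gives $\|b_t(A)-p(K_{2t})\|\le e^{-q/18}$, and the moduli of the coefficients of $p$ sum to at most $3^q$. With $q=O(\log n)$, Horner's rule therefore computes $b_t(A)u$ with error $n^{-10}\|u\|$ using $O(\log n)$ solves. The same holds for block diagonal parts of $A$.

### 2.2. Sketches and labels

A *sketch* is an $n\times s$ matrix $G$ with independent $\mathcal N(0,1/s)$ entries, where $s=O(\log n)$. By the Johnson–Lindenstrauss lemma [8], for any $n^2$ fixed pairs of vectors $u,v$, with probability $1-n^{-3}$ all pairs satisfy

$$|u^TGG^Tv-u^Tv|\le\tfrac{\gamma}{2}\|u\|\|v\|. \tag{2.2}$$

Let $\ell=1+\lceil\log_2n\rceil$. For $1\le i\le n$, let $c(i)\in\{\pm1\}^\ell$ consist of $+1$ followed by the binary digits of $i-1$, written as signs. Given vectors $y_1,\dots,y_\ell$, we say that row $x$ has *label* $i$ if the signs of $y_1(x),\dots,y_\ell(x)$ form $c(i)$ or $-c(i)$. A row has at most one label.

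### 2.3. Traps

A *trap* is a nonzero vector $u=d\circ s$, with $s\in\{0,\pm1\}^n$, such that

$$\|K_\tau u\|^2\ge0.99\,\|u\|^2.$$

For a Laplacian, the typical example is the indicator of a set that a random walk rarely leaves within time $1/\tau$. A *trap family* is a collection of traps with disjoint supports. If it has $r$ members, its *deficiency* is $D=n_e(\tau)-r$.

A trap family provides a projector of known rank $r$, which we will subtract before using Hutchinson's estimator. We start with the empty family and improve it by repeating the following round.

> **Algorithm 1 (one round).**
>
> 1. *Partition.* Divide the indices into one block for each trap and one remaining block.
> 2. *Split.* In all blocks simultaneously, look for disjointly supported vectors that are close to having small Rayleigh quotient.
> 3. *Round.* Turn these vectors into a new trap family.

In expectation, a round removes a fraction of order $1/\log^2n$ of the deficiency and loses $O(\Delta+1)$ traps. The deficiency therefore falls to $O((\Delta+1)\log^2n)$. This suffices because the interval in (1.1) has length at least $\Delta$.

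We call a round *accurate* if its solves, sketches and sample averages meet their stated tolerances. This has probability at least $1-n^{-2}$. Section 3 assumes these tolerances, and its expectations refer to the remaining random choices.

## 3. Algorithm analysis

### 3.1. General properties

Put $\widehat K_t=\operatorname{diag}(d)^{-1}K_t\operatorname{diag}(d)$.

**Lemma 3.1.** *Let $A$ be $d$-dominant.*

*(i) If $u=\sum_i u_i$ and the $u_i$ have disjoint supports, then $u^TAu\le2\sum_i u_i^TAu_i$. Hence $\sum_i n_e(\lambda;Z_i)\le n_e(2\lambda)$ for disjoint sets $Z_i$.*

*(ii) The absolute row sums of $\widehat K_t$ are at most one. The matrix $I-K_t$ is $d$-dominant, with diagonal entries at most one.*

*Proof.* Each term of (2.1) involves at most two of the $u_i$. This gives the first claim in (i), and the min-max principle gives the second.

For (ii), the equation $g=\widehat K_tf$ reads

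$$\sum_{y\ne x}w_{xy}(g_x-\kappa_{xy}g_y)+w_xg_x=t\,d_x^2(f_x-g_x). \tag{3.1}$$

At an index maximizing $|g_x|$, the left side multiplied by $g_x$ is nonnegative. Hence $\|g\|_\infty\le\|f\|_\infty$, that is, $\sum_y|(K_t)_{xy}|d_y\le d_x$. Since $(K_t)_{xx}\ge0$, the remaining claims follow. ∎

**Lemma 3.2.** *Let the columns of $W$ be the normalized members of a trap family. Then $W^TP_\tau W\succeq0.96\,I$. In particular $D\ge0$.*

*Proof.* Each column satisfies $u^T(I-K_\tau)u\le u^T(I-K_\tau^2)u\le0.01$. Applying Lemma 3.1(i) to $I-K_\tau$ gives $W^T(I-K_\tau)W\preceq0.02\,I$. Finally, $I-P_\tau\preceq2(I-K_\tau)$. ∎

### 3.2. Partition analysis

Let $d\circ s_1,\dots,d\circ s_r$ be a trap family and put $g_i=\widehat K_\tau s_i$. By Lemma 3.1(ii),

$$\sum_i|g_i(x)|\le1\qquad\text{for all }x. \tag{3.2}$$

We cannot afford to compute every $g_i$, but we only need the dominant one in each row.

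Compute $y_l=\widehat K_\tau\sum_i c_l(i)s_i$ for $l\le\ell$. By (3.2), row $x$ has label $i$ whenever $|g_i(x)|>0.6$. Our tolerance for solves makes the entrywise errors negligible; this is the only place where $\chi$ matters.

Next draw independent random signs $\xi_1,\dots,\xi_r$ and compute $y=\widehat K_\tau\sum_i\xi_is_i$. The variable $\xi_iy(x)$ lies in $[-1,1]$ and has mean $g_i(x)$. Averaging $O(\log n)$ repetitions gives, for each row $x$ with label $i$, an estimate $\tilde g(x)$ within $\omega$ of $g_i(x)$.

Finally choose $j$ uniformly in $\{1,\dots,J\}$, and set $t_j=0.6+(4j-2)\omega$. Let $Z_i$ consist of the rows with label $i$ and $|\tilde g(x)|\ge t_j$. Let $Z_0$ contain all remaining rows. For $i\ge1$ we then have

$$\{|g_i|\ge t_j+\omega\}\subseteq Z_i\subseteq\{|g_i|\ge t_j-\omega\}. \tag{3.3}$$

We will show that cutting $A$ along this partition loses few small eigenvalues. The first step is a discrete Caccioppoli inequality, whose constant does not depend on $r$.

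**Lemma 3.3.** *Let $\psi_i=(|g_i|-0.6)_+$. For every $f$,*

$$X:=\sum_i\sum_{x<y}w_{xy}(f_x^2+f_y^2)\big(\psi_i(x)-\psi_i(y)\big)^2\le2\big(\mathcal E(f)+\tau\|f\|_d^2\big).$$

*Proof.* If $\psi_i(x)>0$, multiplying (3.1) by the sign of $g_i(x)$ gives

$$\sum_{y\ne x}w_{xy}\big(\psi_i(x)-\psi_i(y)\big)\le\sum_{y\ne x}w_{xy}\big(|g_i(x)|-|g_i(y)|\big)\le\tau d_x^2.$$

Multiply by $f_x^2\psi_i(x)$ and sum over $x$ and $i$. By (3.2) the $\psi_i$ have disjoint supports and $\sum_i\psi_i\le0.4$. Therefore

$$\sum_i\sum_{x<y}w_{xy}\big(\psi_i(x)-\psi_i(y)\big)\big(f_x^2\psi_i(x)-f_y^2\psi_i(y)\big)\le0.4\,\tau\|f\|_d^2.$$

The last factor on the left equals

$$\tfrac12(f_x^2+f_y^2)\big(\psi_i(x)-\psi_i(y)\big)+\tfrac12\big(\psi_i(x)+\psi_i(y)\big)(f_x^2-f_y^2).$$

We have $\sum_i\frac14(\psi_i(x)+\psi_i(y))^2\le0.16$ and $(f_x^2-f_y^2)^2\le2(f_x^2+f_y^2)(f_x-\kappa_{xy}f_y)^2$. The Cauchy–Schwarz inequality now yields

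$$\tfrac12X\le0.4\,\tau\|f\|_d^2+0.4\sqrt{2X\mathcal E(f)}\le0.4\,\tau\|f\|_d^2+\tfrac14X+0.32\,\mathcal E(f).$$

The claim follows. ∎

**Proposition 3.4.** *We have $n_e(\sigma;Z_i)\ge1$ for $1\le i\le r$. Moreover,*

$$\sum_{i=0}^r n_e(\sigma;Z_i)\ge n_e(\tau)-\Lambda,$$

*where $\Lambda\ge0$ depends on $j$ and $\mathbb E\Lambda\le2D/J$.*

The loss is proportional to the deficiency $D$, however large $r$ may be.

*Proof.* We exhibit two orthogonal subspaces on which the block diagonal part of $A$ is small.

*One vector for each trap.* Let $\zeta_i=\operatorname{sign}(g_i)(|g_i|-0.8)_+$, which is supported in $Z_i$ by (3.3). An odd 1-Lipschitz map does not increase any term of (2.1). Since $K_\tau AK_\tau\preceq\frac\tau4I$, we get

$$\mathcal E(\zeta_i)\le\mathcal E(g_i)\le\tfrac\tau4\|s_i\|_d^2.$$

From $(I-K_\tau)^2\preceq I-K_\tau^2$ we have $\|s_i-g_i\|_d\le0.1\|s_i\|_d$. The entrywise inequality $0.2|s_i|\le|\zeta_i|+|s_i-g_i|$ then gives $\|\zeta_i\|_d\ge0.1\|s_i\|_d$. So $\zeta_i$ has Rayleigh quotient at most $25\tau$, which proves the first claim.

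*The missing directions.* Choose a $D$-dimensional space $F$ of vectors $f$ such that $d\circ f$ lies in the range of $P_\tau$ and is orthogonal to every $d\circ\zeta_i$. The choice does not depend on $j$. The layers

$$L_j=\big\{x:\ \big|\max_i|g_i(x)|-t_j\big|<2\omega\big\},\qquad 1\le j\le J,$$

are disjoint, and they are empty if $r=0$. Let $e_j$ be the trace of the form $\|f\mathbf 1_{L_j}\|_d^2$ on $F$, relative to $\|f\|_d^2$. Then $\sum_je_j\le D$. Put $\Lambda=2e_j$. There is a subspace $F'\subseteq F$ of codimension at most $\Lambda$ on which $\|f\mathbf 1_{L_j}\|_d^2\le\frac12\|f\|_d^2$.

Let $a(t)=\min\{1,t_+/\omega\}$, and define

$$\varphi_i=a(|g_i|-t_j-\omega)\quad(i\ge1),\qquad \varphi_0=1-\sum_{i\ge1}a(|g_i|-t_j+2\omega).$$

By (3.3), $\varphi_i$ is supported in $Z_i$ for every $i\ge0$. The sum $\varphi=\sum_{i\ge0}\varphi_i$ takes values in $[0,1]$ and equals one outside $L_j$.

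Each term $a(\cdot)$ above is a $(1/\omega)$-Lipschitz function of $\psi_i$, and a pair $x,y$ meets the supports of at most two $\psi_i$. Hence

$$\sum_{i\ge0}\big(\varphi_i(x)-\varphi_i(y)\big)^2\le3\omega^{-2}\sum_{i\ge1}\big(\psi_i(x)-\psi_i(y)\big)^2.$$

We also have

$$\varphi_i(x)f_x-\kappa_{xy}\varphi_i(y)f_y=\varphi_i(x)(f_x-\kappa_{xy}f_y)+\kappa_{xy}f_y\big(\varphi_i(x)-\varphi_i(y)\big).$$

For $f\in F'$, Lemma 3.3 and $\mathcal E(f)\le\tau\|f\|_d^2$ therefore give

$$\sum_{i\ge0}\mathcal E(\varphi_if)\le2\mathcal E(f)+6\omega^{-2}X\le25\omega^{-2}\tau\|f\|_d^2\le50\omega^{-2}\tau\|\varphi f\|_d^2.$$

The left side is the quadratic form of the block diagonal part of $A$ at $d\circ\varphi f$.

*Combining the subspaces.* Multiplication by $\varphi$ is injective on $F'$. Since $\varphi=1$ on the support of every $\zeta_i$, the space $\varphi F'$ is still orthogonal to the $\zeta_i$. Together they span a space of dimension at least $r+D-\Lambda$. On it, the Rayleigh quotient of the block diagonal part is at most $50\omega^{-2}\tau+25\tau\le\sigma$. ∎

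### 3.3. Splitting analysis

Let $A'$ be the block diagonal part of $A$ for the partition $Z_0,\dots,Z_r$. Put $B=b_\sigma(A')$ and $Q=B^2$. Both matrices are block diagonal, and $0\preceq Q\preceq I$.

We call $v$ *smooth* if there is $z\ne0$ with

$$z^TAz\le4\sigma\|z\|^2,\qquad\|v-z\|\le\eta\|z\|.$$

Any $z$ in the range of $B$ that is supported in a single block satisfies the first inequality.

We call a block $Z$ *splittable* if

$$m:=n_e(\sigma;Z)\ge2\qquad\text{and}\qquad n_e(\sigma';Z)\le(1+\varepsilon)m.$$

Let $\rho_{xy}=Q_{xy}/\sqrt{Q_{xx}Q_{yy}}$ be the cosine between rows $x$ and $y$ of $B$. For a zero row $x$, set $\rho_{xx}=1$ and $\rho_{xy}=\rho_{yx}=0$ for $y\ne x$. For $Q_{pp}>0$ define

$$z_p=\frac{Qe_p}{\sqrt{Q_{pp}}},\qquad\theta_p=\sum_xz_p(x)^2\rho_{xp}^2,$$

where $e_p$ is the $p$th coordinate vector. Then $z_p(x)=\rho_{xp}\sqrt{Q_{xx}}$ and $\theta_p\le\|z_p\|^2\le1$.

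The next lemma says that, in a splittable block, a typical column $z_p$ is concentrated on rows almost parallel to row $p$.

**Lemma 3.5.** *In a splittable block, $\sum_{p\in Z}Q_{pp}(1-\theta_p)\le5\varepsilon m$.*

*Proof.* Restrict all matrices to $Z$, so that $m\le\operatorname{tr}Q\le(1+\varepsilon)m$. Let $H_{xy}=Q_{xy}\rho_{xy}^2$. The matrix $(\rho_{xy}^2)$ is positive semidefinite with unit diagonal. The Schur product theorem, applied to $Q$ and to $I-Q$, gives $0\preceq H\preceq I$. Also, $H$ and $Q$ have the same diagonal.

Expand $\operatorname{tr}(AQ)$ and $\operatorname{tr}(AH)$ using (2.1). Put $a=\sqrt{Q_{xx}}/d_x$, $b=\sqrt{Q_{yy}}/d_y$ and $t=\kappa_{xy}\rho_{xy}$. The coefficients of $w_{xy}$ in the two expansions are

$$(a-b)^2+2ab(1-t)\qquad\text{and}\qquad(a-b)^2+2ab(1-t^3).$$

The coefficients of $w_x$ agree. Since $1-t^3\le3(1-t)$ on $[-1,1]$,

$$\operatorname{tr}(AH)\le3\operatorname{tr}(AQ)\le12\sigma\operatorname{tr}Q.$$

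Let $P'$ be the spectral projector of the block for $[0,\sigma']$. Then $I-P'\preceq A/\sigma'$ and $Q\preceq P'$. Consequently

$$\sum_pQ_{pp}(1-\theta_p)=\operatorname{tr}\big((I-Q)H\big)\le\frac{\operatorname{tr}(AH)}{\sigma'}+\operatorname{tr}(P'-Q)\le3\varepsilon(1+\varepsilon)m+\varepsilon m.\qquad∎$$

We now extract many columns $z_p$ at once.

Compute $Y\approx BG$ for a fresh sketch $G$, and let $\widetilde Q_{xy}$ be the inner product of rows $x$ and $y$ of $Y$. These numbers are evaluated only when needed. Call $x$ *active* if $\widetilde Q_{xx}\ge n^{-2}$. By (2.2) and the accuracy of the filter, the inactive rows contribute at most $2/n$ to $\operatorname{tr}Q$. For active $x,y$ we have

$$Q_{xx}\ge\tfrac12n^{-2},\qquad|\widetilde Q_{xy}-Q_{xy}|\le\gamma\sqrt{Q_{xx}Q_{yy}}. \tag{3.4}$$

Let $\alpha=\gamma/(8\ell)$. Select each active $p$ independently, with probability $\alpha\widetilde Q_{pp}$, as a *pivot*. Give the pivots independent random signs $\xi_p$, and compute

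$$y_l=Q\sum_{p\text{ pivot}}\xi_p\,c_l(p)\,\widetilde Q_{pp}^{-1/2}e_p,\qquad l=1,\dots,\ell.$$

Assign an active row $x$ to the pivot $p$ if it has label $p$ and $\widetilde Q_{xp}^2\ge\frac12\widetilde Q_{xx}\widetilde Q_{pp}$. Define $v_p(x)=\widetilde Q_{xp}$ on the rows assigned to $p$, and $v_p(x)=0$ elsewhere.

These *pivot vectors* have disjoint supports. By (3.4), a row assigned to $p$ has $\rho_{xp}^2\ge\frac14$, so it lies in the block of $p$.

For each block we also keep a *reserve vector*, the longest of the columns of $Y$ restricted to that block.

**Proposition 3.6.** *The reserve vector of a block $Z$ is smooth if $n_e(\sigma;Z)\ge1$. If $Z$ is splittable, the number $V$ of smooth pivot vectors in $Z$ satisfies*

$$\mathbb E(V-1)_+\ge c_0\alpha^2m$$

*for an absolute constant $c_0\in(0,1)$.*

*Proof.* If $n_e(\sigma;Z)\ge1$, then $\sum_{x\in Z}\widetilde Q_{xx}\ge\frac12$. The reserve vector thus has squared norm at least $1/(2s)$. It is within $n^{-8}$ of a vector in the range of $B$ supported in $Z$, so it is smooth.

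Now let $Z$ be splittable. Call an active $p\in Z$ *good* if $\theta_p\ge1-\gamma$. By Lemma 3.5,

$$\sum_{p\text{ good}}Q_{pp}\ge m-5\varepsilon m/\gamma-2/n\ge0.8m.$$

A good $p$ satisfies

$$\|z_p\|^2\ge1-\gamma,\qquad\sum_xz_p(x)^2(1-\rho_{xp}^2)\le\gamma. \tag{3.5}$$

Let $T_p$ be the set of active rows with $\rho_{xp}^2\ge0.99$.

*A condition for smoothness.* Suppose that $p$ is a good pivot, and that the rows of $T_p$ not assigned to $p$ contribute at most $\gamma$ to $\|z_p\|^2$. The rows outside $T_p$ contribute at most $100\gamma+2/n$. On assigned rows we have $Q_{xx}\le4z_p(x)^2$. Hence (3.4) gives

$$\big\|v_p/\sqrt{Q_{pp}}-z_p\big\|^2\le4\gamma^2+101\gamma+2/n\le\eta^2\|z_p\|^2,$$

and $v_p$ is smooth.

*A condition for assignment.* For $x\in T_p$, the contribution of $p$ to each $y_l(x)$ has modulus at least $0.99\sqrt{Q_{xx}}$. So $x$ is assigned to $p$ if, for every $l$, the total contribution of the other pivots has modulus at most $\frac12\sqrt{Q_{xx}}$. By (3.4), the filter errors are too small to affect this.

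*Case $\alpha m\ge6$.* Condition on a good $p$ being a pivot. The contribution of the other pivots to $y_l(x)$ has mean zero and variance at most $\alpha\sum_{p'}Q_{xp'}^2\le\alpha Q_{xx}$. By Chebyshev's inequality, a row of $T_p$ fails to be assigned with probability at most $4\alpha\ell=\gamma/2$. By Markov's inequality, $v_p$ is smooth with probability at least $\frac12$. Thus $\mathbb EV\ge\alpha m/3$, and $\mathbb E(V-1)\ge\alpha m/6$.

*Case $\alpha m<6$.* For a good $p$, (3.5) gives

$$\sum_{x:\ \rho_{xp}^2>0.01}Q_{xx}=\sum_{x:\ \rho_{xp}^2>0.01}\frac{z_p(x)^2}{\rho_{xp}^2}\le1+100\gamma\le0.55m.$$

The good indices $p'$ with $|\rho_{pp'}|\le0.1$ therefore have $\sum Q_{p'p'}\ge m/4$.

Suppose that such a pair $p,p'$ are the only pivots in $Z$. For $x\in T_p$,

$$|\rho_{xp'}|\le|\rho_{pp'}|+\sqrt{1-\rho_{xp}^2}\le0.2.$$

Pivots in other blocks contribute nothing, so every row of $T_p$ is assigned to $p$. The same holds for $p'$, and hence $V=2$.

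The selection probabilities in $Z$ sum to less than $6.5$, and each is at most $\frac12$. So the probability that no other index of $Z$ is selected is at least $e^{-13}$. Summing over unordered pairs,

$$\mathbb P(V\ge2)\ge\tfrac12\cdot0.8m\cdot\tfrac m4\cdot\alpha^2(1-\gamma)^2e^{-13}.$$

This completes the proof. ∎

### 3.4. Rounding analysis

For $v=d\circ f$, the *level vectors* of $v$ are the nonzero vectors $d\circ s^{(t)}$, where

$$s^{(t)}_x=\operatorname{sign}(f_x)\,\mathbf 1[f_x^2>t],\qquad t>0.$$

Given a collection of disjointly supported vectors, draw a fresh sketch $G$ and compute $K_\tau G$. We *accept* $v$ if one of its level vectors $u$ satisfies $\|G^TK_\tau u\|^2\ge0.995\|u\|^2$, and we then replace $v$ by $u$.

There are at most $n$ level vectors in the collection. Sorting and partial sums test all of them in $O(n\log n)$ operations. By (2.2), every level vector that passes is a trap, and every level vector with $\|K_\tau u\|^2\ge0.998\|u\|^2$ passes.

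**Proposition 3.7.** *Among any disjointly supported smooth vectors that are tested, all but at most $\Delta/\eta$ are accepted.*

*Proof.* Let $M=I-K_{\tau_+}$, so that $M\preceq I$ and $M\preceq A/\tau_+$. Let $v$ be smooth, with associated vector $z$. Since $4\sigma/\tau_+\le\eta^2$,

$$(v^TMv)^{1/2}\le\|v-z\|+(z^TAz/\tau_+)^{1/2}\le2\eta\|z\|\le3\eta\|v\|.$$

By Lemma 3.1(ii), $M$ has a representation $\mathcal E_M$ of the form (2.1). We apply to it Trevisan's signed threshold rounding [22]. Considering equal and opposite signs separately shows that, for $\kappa=\pm1$,

$$\int_0^\infty\big(s_x^{(t)}-\kappa s_y^{(t)}\big)^2dt\le|f_x-\kappa f_y|\,(|f_x|+|f_y|).$$

The Cauchy–Schwarz inequality and $M_{xx}\le1$ then give

$$\int_0^\infty\mathcal E_M(s^{(t)})\,dt\le\sqrt{2\,v^TMv}\,\|v\|\le5\eta\|v\|^2=5\eta\int_0^\infty\|s^{(t)}\|_d^2\,dt.$$

Some normalized level vector $u$ therefore has $u^TMu\le5\eta$. It follows that $\|(I-P_{\tau_+})u\|^2\le10\eta$.

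Choose such a $u$ for each $v$. These vectors are orthonormal, and $P_{\tau_+}-P_{\tau_-}$ has rank $\Delta$. So all but $\Delta/\eta$ of them satisfy $\|(P_{\tau_+}-P_{\tau_-})u\|^2\le\eta$. For these,

$$\|K_\tau u\|^2\ge(1+\eta)^{-2}\|P_{\tau_-}u\|^2\ge(1-2\eta)(1-11\eta)>0.998.\qquad∎$$

This step brings the vectors from the scale $\sigma$ back to the scale $\tau$. Without it, the approximation factor would grow in every round.

To finish a round, we test the pivot vectors and the reserve vectors. In each block we keep the accepted pivot vectors if there are any, and otherwise the reserve vector if it is accepted. The result is the new trap family.

## 4. Final algorithm

### 4.1. Choosing the number of rounds

**Proposition 4.1.** *Start from the empty family and perform $O(\log^3n)$ rounds. With probability at least $0.88$, the result is a trap family with $D=O((\Delta+1)\log^2n)$.*

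*Proof.* For the analysis, reset the family to the empty one after any inaccurate round. This changes the run with probability at most $0.01$.

Consider a round that starts with $r$ traps and deficiency $D$, and put $m_i=n_e(\sigma;Z_i)$. By Proposition 3.4, $\sum_im_i\ge r+D-\Lambda$. By Lemma 3.1(i),

$$\sum_i\big(n_e(\sigma';Z_i)-m_i\big)\le n_e(\tau_+)-n_e(\tau)+\Lambda\le\Delta+\Lambda.$$

The blocks with $n_e(\sigma';Z_i)>(1+\varepsilon)m_i$ thus contribute at most $(\Delta+\Lambda)/\varepsilon$ to $\sum_im_i$. The blocks with $m_i=1$ contribute at most $r+1$. Since $\mathbb E\Lambda\le2D/J=\varepsilon D/4$,

$$\mathbb E\sum_{Z_i\text{ splittable}}m_i\ \ge\ D-1-\frac\Delta\varepsilon-\frac{2\,\mathbb E\Lambda}\varepsilon\ \ge\ \frac D2-1-\frac\Delta\varepsilon.$$

At least $r$ blocks have a smooth reserve vector, and every splittable block has one. In each splittable block with $V\ge2$, replace the reserve vector by the $V$ smooth pivot vectors. This gives at least $r+\sum(V-1)_+$ smooth vectors with disjoint supports, the sum being over splittable blocks. By Proposition 3.7, all but $\Delta/\eta$ of them are accepted. In every block the algorithm keeps at least as many vectors as are accepted from this selection.

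Put $\beta=c_0\alpha^2/2$, which is of order $1/\log^2n$. By Proposition 3.6, the new deficiency $D'$ satisfies

$$\mathbb ED'\le(1-\beta)D+O(\Delta+1).$$

Inaccurate rounds are absorbed in the last term, because they have probability at most $n^{-2}$ and all counts are at most $n$. After $\lceil\beta^{-1}\log n\rceil$ rounds, the expected deficiency is $O((\Delta+1)/\beta)$. Markov's inequality finishes the proof. ∎

### 4.2. Counting the eigenvalues

Let $W$ contain the $r$ normalized traps. Put $B_\tau=b_\tau(A)$, and let $\Pi$ be the orthogonal projector onto the range of $B_\tau W$. By Lemma 3.2, the matrix $B_\tau WW^TB_\tau$ has exactly $r$ nonzero eigenvalues, all in $[0.96,1]$. Hence

$$\operatorname{tr}\Pi=r,\qquad\Pi\preceq P_{\tau_+},\qquad\big\|I-\Pi-(I-B_\tau WW^TB_\tau)^q\big\|\le0.04^q.$$

As $W$ has at most $n$ nonzeros, we can apply $\Pi$ with error $n^{-8}$ using $O(\log^2n)$ solves.

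We estimate the trace of $h(A)$, where

$$h=\tfrac12(b_\mu+b_{\tau_+}).$$

This function equals $\frac12$ throughout $[\tau_-,\tau_+]$. The eigenvalues that obstruct the construction of traps therefore keep $\operatorname{tr}h(A)$ away from both ends of the interval (1.1).

> **Algorithm 2 (eigenvalue counter).** Input: $A$, $d$, $\mu$.
>
> 1. Starting from the empty family, run $O(\log^3n)$ rounds of Algorithm 1. Let $r$ be the final number of traps.
> 2. Draw $\nu=O(\log^2n)$ independent vectors $x_1,\dots,x_\nu$ with independent random $\pm1$ entries.
> 3. Return the integer nearest to $\displaystyle r+\frac1\nu\sum_{i=1}^\nu x_i^T\big(h(A)-\Pi\big)x_i$.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Given a $d$-dominant symmetric matrix $A$, the vector $d$, a number $\mu>0$ and $\delta\in(0,\frac12)$, one can compute an integer $N$ such that*

$$n_e(\mu)\le N\le n_e(C\mu)$$

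*with probability at least $1-\delta$, using*

$$(\operatorname{nnz}(A)+n)\,\log^{O(1)}(n\chi)\,\log(1/\delta)$$

*arithmetic operations.*

*Proof.* Let

$$m_*=\sum_{i=1}^n\min\{h(\lambda_i),1-h(\lambda_i)\}\ge\Delta/2.$$

Since $h=1$ on $[0,\mu]$ and $h=0$ on $[C\mu,\infty)$,

$$n_e(\mu)+m_*\le\operatorname{tr}h(A)\le n_e(C\mu)-m_*. \tag{4.1}$$

We have $h\ge\frac12$ on $[0,\tau_+]$ and $h\le\frac12$ beyond it, so $\|h(A)-P_{\tau_+}\|_F^2\le m_*$. Also,

$$\|P_{\tau_+}-\Pi\|_F^2=n_e(\tau_+)-r\le\Delta+D.$$

On the event of Proposition 4.1 it follows that

$$\|h(A)-\Pi\|_F^2=O\big((m_*+1)\log^2n\big).$$

The quantity rounded in step 3 has mean $\operatorname{tr}h(A)$ and variance at most $2\|h(A)-\Pi\|_F^2/\nu$. For a suitable $\nu=O(\log^2n)$, Chebyshev's inequality bounds its error by

$$\tfrac14\sqrt{m_*+1}\le m_*+\tfrac14$$

with probability at least $0.9$. The inexact products add less than $\frac18$. By (4.1), the computed value lies strictly between $n_e(\mu)-\frac12$ and $n_e(C\mu)+\frac12$.

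One run of Algorithm 2 therefore succeeds with probability at least $\frac34$. The correct answers form an interval, so the median of $O(\log(1/\delta))$ independent runs succeeds with probability $1-\delta$.

A round uses $O(\log n)$ products with resolvents and filters, hence $O(\log^2n)$ solves, and $O(\operatorname{nnz}(A)+n\log^2n)$ further operations. Step 3 uses $O(\log^4n)$ solves. One run thus needs $O(\log^5n)$ solves, each with a dominant matrix having at most $\operatorname{nnz}(A)+n$ nonzeros. ∎

### 4.3. Estimating eigenvalues and detecting gaps

**Corollary 4.3.** *Let $A$ be $d$-dominant with $d$ given, let $0<\mu_0\le\|A\|$ and $\delta\in(0,\frac12)$, and put $R=2+\log(\|A\|/\mu_0)$. With probability at least $1-\delta$, and using*

$$(\operatorname{nnz}(A)+n)\,\log^{O(1)}(n\chi)\,R\log(R/\delta)$$

*operations, one can compute:*

*(a) numbers $\tilde\lambda_1,\dots,\tilde\lambda_n$ such that*

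$$\tilde\lambda_k/C\le\max\{\lambda_k,\mu_0\}\le C\tilde\lambda_k\qquad\text{for every }k;$$

*(b) a list of intervals free of eigenvalues, each with the exact number of eigenvalues below it. The list contains an interval inside $(\lambda_k,\lambda_{k+1})$ whenever $\lambda_{k+1}>C^4\max\{\lambda_k,\mu_0\}$.*

*Proof.* Apply Theorem 4.2 at $\mu_j=C^j\mu_0$ for $j=0,1,\dots$, until $\mu_j\ge2\max_xa_{xx}$. Since $\max_xa_{xx}\le\|A\|\le2\max_xa_{xx}$, there are $O(R)$ calls. With probability $1-\delta$, all outputs satisfy $n_e(\mu_j)\le N_j\le n_e(\mu_{j+1})$, and the last one equals $n$.

For (a), put $\tilde\lambda_k=\mu_j$ for the least $j$ with $N_j\ge k$. Then $\lambda_k\le\mu_{j+1}$. If $j\ge1$, then $N_{j-1}<k$ gives $\lambda_k>\mu_{j-1}$. If $j=0$, the lower bound is immediate.

For (b), list $(\mu_{j+1},\mu_{j+2}]$ whenever $N_j=N_{j+2}$. The inequalities

$$N_j\le n_e(\mu_{j+1})\le n_e(\mu_{j+2})\le N_{j+2}$$

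show that this interval contains no eigenvalue and has exactly $N_j$ eigenvalues below it. Conversely, suppose $\lambda_{k+1}>C^4\max\{\lambda_k,\mu_0\}$, and take the least $j$ with $\mu_j\ge\lambda_k$. Then $\mu_{j+3}<\lambda_{k+1}$, so $N_j=N_{j+2}=k$. ∎

Consider the combinatorial or normalized Laplacian of an unweighted simple graph. Its nonzero eigenvalues are at least $n^{-3}$, and we may take $\chi\le\sqrt n$. The zero eigenvalues are counted by the connected components. The choice $\mu_0=n^{-3}$ thus gives every eigenvalue within a factor $C$, in time nearly linear in the size of the graph.

**Remark 4.4.** Let $S$ be any symmetric matrix with absolute row sums at most one and no eigenvalue in $[-\theta,\theta]$. Then $I+S$ is diagonally dominant and has no eigenvalue in $[1-\theta,1+\theta]$. A version of Theorem 4.2 with $C$ arbitrarily close to one would therefore give the inertia of all such matrices in nearly linear time, for fixed $\theta$. We do not obtain this.

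### 4.4. Literature comparison

Spectral density estimates [2, 4, 5] approximate the eigenvalue distribution in the Wasserstein distance, which allows a small fraction of the eigenvalues to be misplaced. The closest earlier result that we know is the spectral histogram of Musco, Netrapalli, Sidford, Ubaru and Woodruff [19]. It combines linear solves with trace estimation on a geometric grid, as we do, but its counts have a relative error. Next to a large gap, such an error can change the estimate of $\lambda_k$ by an unbounded factor. We know of no earlier nearly linear algorithm that approximates every Laplacian eigenvalue within a constant factor with no error in the index.

For graphs that are promised to have a cluster structure, Peng, Sun and Zanetti [20] find the clusters in nearly linear time, under a gap assumption that grows with $k$. Kapralov, Kochetkova and Wrzos-Kaminska [11] approximate the number of clusters multiplicatively in sublinear time. We also recall a manuscript, for which we have no precise reference, that recovers this number by trace estimation under a gap condition growing with $k$. Theorem 4.2 requires no such promise.

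The higher-order Cheeger inequalities of Lee, Oveis Gharan and Trevisan [15], recently made sharp by Li [16], relate $\lambda_k$ to $k$ disjoint sets. The noisy hypercube [15] shows that $k$ disjointly supported test vectors can overestimate $\lambda_k$ by a factor of order $\log k$. Such vectors alone therefore cannot give (1.1). Our algorithm uses them only for the part of the count that trace estimation cannot resolve.

Several ingredients have precedents. Angles between rows of a spectral embedding are central in [15], where Lemma 3.1(i) also appears for graphs. Proposition 3.4 follows the pattern of IMS localization [7]. Kun [13] uses a spectral gap to improve almost invariant sets, and Kitaev [12] alternates extension with error reduction in approximate algebras. Our pivot decoding adapts heavy hitter sketches [3, 6]. Subtracting a matrix of known trace is also the principle of Hutch++ [18]. There the low-rank term costs at least one product per unit of rank, whereas $\Pi$ is built from polylogarithmically many solves, whatever its rank.

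## 5. Conclusions

For symmetric diagonally dominant matrices, the eigenvalue counting function can be evaluated in nearly linear time up to a constant factor in its argument. This gives constant-factor estimates of all eigenvalues above a cutoff, and exact counts below all gaps of sufficiently large ratio above that cutoff. The proof balances two situations. Few eigenvalues near the threshold allow almost all lower eigenvalues to be represented by traps, while many eigenvalues near the threshold leave room for the error of Hutchinson's estimator. It remains open how small $C$ can be made, and whether a variant of the algorithm is competitive in practice.
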